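# What Does a Random Cut Forest Measure? A Limit Theory for Collusive Displacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust random cut forest detects anomalies through *collusive displacement* (CoDisp), a score designed so that similar outliers cannot hide one another. Although the method is a decade old, the population quantity behind this score has not been identified. We determine it in every dimension. With $m$ samples per tree, the expected score at a regular point of positive density is asymptotic to $\sqrt{2\pi\log m}$, whatever the distribution. Rankings are decided at order $1/\sqrt{\log m}$ by an explicit functional that sums squared conditional Mills ratios over all scales. This functional disagrees with the density ranking for the standard Gaussian in dimension two or more, and it can rank the mode of a log-concave density as the most anomalous point. We also locate the limit of the protection against collusion: a separated group of near-duplicates becomes masked when its mass crosses the sharp threshold $\sqrt{\log\log m/(2\log m)}$. Scoring only the early cuts removes this failure.

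## 1 Introduction

Unsupervised outlier detection seeks atypical observations without access to labels. Random partition trees are a standard tool for this task. The isolation forest [2] scores a point by the number of cuts needed to isolate it. The robust random cut forest (RRCF) [1] uses trees that can be updated exactly on a stream, and replaces depth by *collusive displacement*. Along the path to a point, CoDisp records the largest ratio between the number of observations cut away and the number retained. A small group that is split off from the bulk therefore scores highly, however closely its members resemble one another.

The statistical meaning of this score has remained unclear. The limit theory of isolation methods concerns depth, which is a sum along the path. CoDisp is a maximum of dependent, heavy-tailed ratios. To our knowledge, neither its order of growth nor its limiting ranking was known, even in one dimension. Nor was it known how large a colluding group can be before it escapes detection.

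We answer these three questions. The path to a point has an early phase, which sees the shape of the distribution, and a much longer late phase, in which the data look uniform. The late phase usually supplies the maximum and produces a universal background level. The ranking is determined by the length of that phase and by the rare event that an early cut exceeds the background. We compute both effects.

Section 2 discusses earlier work. Section 3 gives the setting and main results, Section 4 derives examples and a modified score, and Section 5 concludes. All proofs are in Appendix A. We make the following contributions.

⋄ We identify the population functional by which CoDisp ranks points, in any dimension and without moment assumptions, and show that finite forests estimate it consistently.

⋄ We find the sharp mass threshold at which near-duplicate outliers mask one another, and give a variant that detects all sufficiently rare separated groups at all large sample sizes.

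## 2 Related Works

Guha et al. [1] introduced RRCF and CoDisp, and proved that insertion and deletion preserve the law of the tree. An implementation is described in [3], and a recent treatment relates the forests to games and diffusion [13]. Comparing the density at a point with the density around it is the principle of the local outlier factor [8]. Our limit contains a multiscale comparison of this kind.

Random cut trees are Mondrian partitions [9] restricted to the data. Such restrictions underlie Mondrian forests [10], and the connection with anomaly detection appears in [12]. Mourtada et al. [11] derived the exact law of the cell containing a point. We use this representation, along with classical facts about record times [15] and uniform splitting trees [14].

The closest results concern isolation depth. Morales et al. [7] and Zheng et al. [5] analyze its expectation on a fixed sample, with explicit formulas in one dimension. Pelletier [4] shows that the large-sample isolation score detects the support and that dense anomalous clusters are masked. Jain et al. [6] obtain constant-order terms and score fluctuations in one dimension. These results do not cover maxima of count ratios, whose scale, limiting ranking and masking behavior require a different analysis.

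## 3 A Theoretical Analysis of Collusive Displacement

### 3.1 Preliminaries and Problem Setup

**Random Cut Trees.** Given a finite set in $\mathbb R^d$, choose a coordinate with probability proportional to the range of the set in that coordinate. Cut uniformly within this range, and recurse on both parts until only singletons remain.

**Collusive Displacement.** Let $Z$ consist of $m$ independent samples from a law $F$ with density $f$. A query $x$ is scored by inserting it into a tree on $Z$, which yields a random cut tree on $Z\cup\{x\}$ [1]. Let $m+1=N_0>N_1>\dots>N_H=1$ be the node sizes on the path to $x$, and put
$$M:=\max_{1\le i\le H}\frac{N_{i-1}}{N_i},\qquad D_m(x):=\mathbb EM-1 .$$
Thus $M-1$ is the largest ratio of sibling size to node size. This is CoDisp as it is computed in [1, 3], with the colluding sets ranging over the subtrees that contain $x$. Higher values are more anomalous. Throughout, $d$ is fixed and $L:=\log m$.

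**Data Distribution.** We need the following regularity at the query.

**Assumption 3.1 (Regular point).** The density $f$ is bounded and $f(x)>0$. For some $\alpha\in(0,1]$, we have $|f(u)-f(x)|=O(\|u-x\|^\alpha)$ as $u\to x$. For each $j$, $f$ is continuous at almost every point of the hyperplane $\{u:u_j=x_j\}$.

This holds everywhere for nondegenerate finite Gaussian mixtures. It also holds in the interior of a convex body carrying a positive Hölder density.

**Random Cells.** Take a unit-intensity Poisson process on $\{1,\dots,d\}\times\mathbb R\times(0,\infty)$. A point $(j,v,t)$ represents the cut $\{u_j=v\}$, arriving at time $t$. Let $Q_t$ be the box containing $x$ formed by the cuts that have arrived by time $t$. For each of the $2d$ signed coordinate directions $e$, the *arm* $a_e(t)$ is the distance from $x$ to the corresponding face. At a fixed time, the arms are independent exponential variables of rate $t$.

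Define the half-cell and the section through $x$ by
$$H_e(t):=\{u\in Q_t:\langle u-x,e\rangle>0\},\qquad S_e(t):=\{u\in Q_t:\langle u-x,e\rangle=0\},$$
and set
$$\ell_e(t):=\frac{F(H_e(t))}{\int_{S_e(t)}f}.$$
The denominator is a $(d-1)$-dimensional integral, equal to $f(x)$ when $d=1$. So $\ell_e(t)$ is the Mills ratio (tail probability divided by density) of one coordinate under $F$ conditioned on $Q_t$.

### 3.2 Theoretical Analysis

The population score is
$$\Psi_f(x):=2\log f(x)+\int_0^\infty\Big(\frac t2\sum_e\mathbb E\,\ell_e(t)^2-\frac{2d}{t}\mathbf 1\{t>1\}\Big)dt. \tag{1}$$

**Theorem 3.1 (Limit of CoDisp).** *For each $d$ there is a function $b(m)=(1+o(1))\sqrt{2\pi L}$, independent of $f$ and $x$, with the following property. Under Assumption 3.1, the integral in (1) converges absolutely, $\mathbb P(M\le y\sqrt{2L})\to e^{-1/y^2}$ for every $y>0$, and*
$$D_m(x)=b(m)+\sqrt{\frac{\pi}{8L}}\,\big(\Psi_f(x)+o(1)\big).$$

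A forest can resolve the second term with polylogarithmically many trees.

**Corollary 3.2 (Finite forests).** *Draw $n$ samples from $f$. Let $\widehat D(x)$ average CoDisp over $B$ trees, built independently on uniformly random subsamples of size $m$. If $m\to\infty$ and $(m/n+1/B)L^7\to0$, then at every regular point*
$$\sqrt{8L/\pi}\,\big(\widehat D(x)-b(m)\big)\to\Psi_f(x)\quad\text{in mean square}.$$
*Hence two regular points with different values of $\Psi_f$ are ranked according to $\Psi_f$ with probability tending to one.*

The two terms of (1) have different origins.

⋄ **(Length of the late phase)** A point of higher density undergoes more cuts, and so has more chances to record a large ratio. This gives the term $2\log f(x)$, which makes dense points look *more* anomalous.

⋄ **(Contrast in the early phase)** The quotient $\ell_e/a_e$ is the mean density in a half-cell divided by the mean density on the section through $x$. It is large when much of the mass lies beyond a sparse section. For a flat density it equals one, and the integrand in (1) vanishes for $t>1$.

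We next add a colluding group.

**Assumption 3.2 (Separated group).** The densities $f$ and $g$ have compact support and are regular at $x$ and $u$, respectively. The point $z$ lies outside the closed bounding box of $\operatorname{supp}f$, and $z_j\ne x_j$ for all $j$. The data have density
$$(1-\rho)f+\rho\,\varepsilon^{-d}g\big((\cdot-z)/\varepsilon\big).$$
The inlier query is $x$ and the outlier query is $x':=z+\varepsilon u$.

**Theorem 3.3 (Sharp masking threshold).** *Under Assumption 3.2, let $0<\varepsilon_m\le L^{-8}$ and suppose that $2\rho_m^2L/\log L\to\kappa\in[0,\infty)$.*

1. *If $\kappa<1$, the group is detected: $D_m(x')-D_m(x)\ge L^{1/2-\kappa-o(1)}$.*
2. *If $\kappa>1$, the group is masked: $D_m(x')-D_m(x)=-(1+o(1))\sqrt{\pi/(8L)}\,\log L$.*

**Remark 3.1 (Scale of the asymptotics).** These are expansions in $\log m$, and Theorem 3.1 is pointwise in $x$. At $m=256$ we have $\sqrt{2\pi L}\approx5.9$, and a strong outlier scoring far above this level is not yet in the limiting regime. Likewise, the masking threshold corresponds to $\log m\sim\rho^{-2}\log(1/\rho)$. The protection of a rare group therefore ends only at an extremely large sample size.

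## 4 Examples and Practical Implications

### 4.1 Explicit Rankings for Product Distributions

**Proposition 4.1.** *Suppose that $f(x)=\prod_jf_j(x_j)$ and each $f_j$ is regular at $x_j$. Then $\Psi_f(x)=\sum_j\psi_j(x_j)$, where, with $\gamma$ denoting Euler's constant,*
$$\psi_j(s)=2\log f_j(s)+\int_{\mathbb R}\Big[\Big(\frac{\int_s^{s+v}f_j}{f_j(s)}\Big)^2-\min(v^2,1)\Big]\frac{dv}{|v|^3}+2(\gamma-1). \tag{2}$$
*In particular:*

1. *For the uniform density on $[0,1]$, $\psi(s)=\log(s(1-s))+2(\gamma-1)$.*
2. *For the density proportional to $e^{-\nu s^2/2}$ on $[-1,1]$, with $\nu>0$ sufficiently small, $\psi$ is strictly decreasing in $|s|$.*
3. *For the standard Gaussian, $\psi(s)=\psi(0)+\sum_{k\ge1}c_ks^{2k}$, where $c_1=\log2$ and every $c_k$ is positive.*

In the second example the mode receives the highest score in every dimension. For $d=1$, the ranking by low density is exactly reversed.

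In the third example the ranking is correct for $d=1$ and incorrect for $d\ge2$. Indeed, for every $R>0$,
$$\Psi_f(Re_1)-\Psi_f\big(R(e_1+e_2)/\sqrt2\big)=\sum_{k\ge2}c_k(1-2^{1-k})R^{2k}>0 .$$
After a small move toward the origin, the first point has both the higher density and the higher anomaly score.

### 4.2 A Guideline: Scoring Only the Early Cuts

Masking arises because the late phase raises the background level. This suggests stopping once the node holds fewer than half of the observations. Let
$$M^{\rm early}:=\max\{N_{i-1}/N_i:\ N_{i-1}\ge(m+1)/2\}.$$

**Proposition 4.2.** *Under Assumption 3.2, there are $p,C,\varepsilon_0>0$ such that, for all $m\ge1$, $\rho\le1/2$ and $\varepsilon\le\varepsilon_0$,*
$$\mathbb EM^{\rm early}(x)\le C,\qquad \mathbb EM^{\rm early}(x')\ge p\,\frac{m+1}{\rho m+1}.$$

Thus the outlier outranks the inlier whenever $\rho$ is below a constant and $m$ is above a constant. The trees and their streaming updates are unchanged.

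## 5 Concluding Remarks

We determined the growth, limiting ranking and masking threshold of collusive displacement. All three follow from a competition between a few informative early cuts and many late cuts on nearly uniform data. Discarding the late cuts gives a protection against collusion that does not weaken with the sample size.

Natural next questions concern queries that move into the tails as $m$ grows, dimensions that grow with $m$, and dependent data streams.

## Appendix A. Theoretical Studies

After fixing notation in A.1, we argue in three stages. In A.2 we solve an idealized model with homogeneous Poisson data. In A.3 we show that a general density changes only the early part of the path, and compute the effect of that change. In A.4 we deduce the stated results.

### A.1 Preliminaries and Technical Setup

Positive constants $c,C$ may change between occurrences and may depend on the fixed densities and points. Fix $r\in(0,1]$ such that $f\ge f(x)/2$ and the Hölder bound both hold on $U:=x+[-r,r]^d$. Every box $Q\ni x$ with side lengths $w_j$ satisfies
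$$F(Q)\ge c\prod_j\min(w_j,r). \tag{A.1}$$
The side lengths $w_j(t)$ of $Q_t$ are independent with density $t^2we^{-tw}$. Hence, for $0<q<2$,
$$\mathbb Ew_j(t)=2/t,\qquad \mathbb Ew_j(t)^{-1}=t,\qquad \mathbb E[w_j(t)^{-q};\,w_j(t)<r]\le C_qt^2. \tag{A.2}$$
If $X\ge0$ satisfies $\mathbb P(X>y)\le K/y^2$ for all $y>0$, then integrating its tail gives, for every event $\mathcal E$,
$$\mathbb E[X\mathbf 1_{\mathcal E}]\le2\sqrt{K\,\mathbb P(\mathcal E)}. \tag{A.3}$$

Take the cuts independent of $Z$, and put $N(t):=1+|Z\cap Q_t|$. A *jump* is a time at which $Q_t$ changes. Its *count ratio*, *mass ratio* and *volume ratio* are, respectively,
$$\frac{N(t-)}{N(t)},\qquad \frac{F(Q_{t-})}{F(Q_t)},\qquad \frac{\operatorname{vol}Q_{t-}}{\operatorname{vol}Q_t}.$$
A supremum over no jumps is taken to be one.

**Lemma A.1 (Cell process).**

1. *The successive distinct values of $N(t)$ have the law of $(N_0,\dots,N_H)$. In particular, $M$ can be realized as the largest count ratio.*
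2. *The number of jumps in $(s,t]$ is Poisson with mean $2d\log(t/s)$.*
3. *With probability at least $1-2ds/t$, deleting all cuts up to time $s$ leaves the cells from time $t$ onward unchanged.*

*Proof.* For small $t$, the cell contains all of $Z$. The set $(Z\cup\{x\})\cap Q_t$ changes exactly when a cut hits its bounding box. By the strong Markov property, the next such cut is uniform on the disjoint union of the coordinate ranges. This is the random cut rule, which proves (1).

The arms are independent running-minimum processes. The jump times of each form a Poisson process of intensity $dt/t$ [15, Chapter 4], which proves (2).

Finally, the cut that defines a given face of $Q_t$ has a uniform arrival time on $(0,t)$. A union bound over the faces proves (3). ∎

### A.2 The Homogeneous Model

Set
$$\lambda:=mf(x),\qquad T:=L^{8/\alpha}.$$
Let $\mathcal P$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$, independent of the cuts. Put $N^0(t):=1+|\mathcal P\cap Q_t|$, and define
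$$M^0_s:=\sup_{t>s}\frac{N^0(t-)}{N^0(t)},\qquad W:=M^0_T.$$
Let $V_s$ be the largest volume ratio in $(s,T]$.

Multiplying space by $s$ and dividing time by $s$ preserves the law of the cuts. For fixed $d$, the law of $M_s^0$ therefore depends only on $\lambda s^{-d}$. We define the centering function $b$ by
$$b(\lambda s^{-d}):=\mathbb EM^0_s-1. \tag{A.4}$$

**Lemma A.2 (Exact splitting laws).** *Fix $s>0$.*

1. *The successive volume ratios after time $s$ are independent, with tail $y^{-2}$ for $y\ge1$. Jumps with volume ratio above $y$ occur at mean rate $2d/(ty^2)$ at time $t$.*
2. *The successive distinct values of $(N^0(t))_{t\ge s}$ form a Markov chain that moves from $N\ge2$ to $k\in\{1,\dots,N-1\}$ with probability $2k/(N(N-1))$. Started at $N$, it visits the states $k<N$ independently, with probabilities $2/(k+1)$.*

*Proof.* At time $s$, the relative position of $x$ in its cell is uniform and independent of the side lengths, because the arms are independent exponentials. The time and coordinate of the next jump depend on the cell only through its side lengths, and the relative location of the cut is uniform.

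A piece of relative length $v$ contains $x$ with probability $v$, so the retained fraction has density $2v$. Given the cut and the retained side, $x$ is uniform in that side. Induction proves independence. Since the mean jump rate is $\sum_j\mathbb Ew_j(t)=2d/t$, (1) follows.

The same induction shows that, given the history of side lengths and counts, the $N$ points in the cell (including $x$) have independent uniform relative positions. At the next jump, the number of points to the left of the cut is uniform on $\{0,\dots,N\}$. So $x$ lands in a part of size $k$ with probability $2k/(N(N+1))$. Discarding jumps with $k=N$ gives the transition law. The last assertion follows from the identity
$$\frac2{k+1}\prod_{i=k+1}^{N-1}\Big(1-\frac2{i+1}\Big)=\frac{2k}{N(N-1)}.\qquad∎$$

For $y\ge1$, let $k_0$ be the largest integer strictly below $N/y$. A step from $N$ has ratio above $y$ with probability
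$$q_N(y)=\frac{k_0(k_0+1)}{N(N-1)}\le\frac4{y^2}.$$
The expected number of steps from $N$ is at most $2\log N$. Jensen's inequality then gives
$$\mathbb P(M_s^0>y)\le 8y^{-2}\log\big(1+\lambda(2/s)^d\big). \tag{A.5}$$

**Lemma A.3 (Large jumps rarely repeat).** *Fix $K$, and suppose that $1\le t/s\le y^K$. Let $J$ be the number of jumps in $(s,t]$, and let $\mathcal E$ be the event that at least two of them have volume ratio above $y^{3/4}$. Then $\mathbb P(\mathcal E)\le\mathbb E[J\mathbf 1_{\mathcal E}]=O(y^{-5/2})$.*

*Proof.* With $k:=\lceil\log^2y\rceil$, Lemma A.2 gives
$$\mathbb E[J\mathbf 1_{\mathcal E}]\le k^3y^{-3}+\mathbb E[J;J>k].$$
Since $J$ is Poisson with mean $O(\log y)$, the last term decays faster than any power of $y$. ∎

**Lemma A.4 (Late phase).** *For each $\eta\in(0,1/10)$ there is $c>0$ such that, for large $m$ and all $y\in[L^{1/4},L^3]$,*
$$e^{-(2+14\eta)L/y^2}-m^{-c}\le\mathbb P(W\le y)\le e^{-(2-6\eta)L/y^2}+m^{-c}.$$

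*Proof.* By (A.2), Markov's inequality and Poisson concentration, $N^0(T)\in[m^{1-\eta},m^{1+\eta}]$ except with probability $m^{-c}$. Call a state *large* if it is at least $m^\eta$, and *small* otherwise.

Apply Chernoff's bound to the independent visits in Lemma A.2. Except with probability $m^{-c}$, the chain takes between $(2-5\eta)L$ and $(2+\eta)L$ steps from large states, and at most $3\eta L$ steps from small states. For large states, $q_N(y)=(1+o(1))y^{-2}$ uniformly in the stated range of $y$.

Generate the two kinds of steps from two independent sequences of uniform variables, so that a step from $N$ has ratio above $y$ exactly when its variable is below $q_N(y)$. Suppose the step counts lie in the ranges above.

If $W\le y$, the first $\lfloor(2-5\eta)L\rfloor$ variables of the first sequence exceed $(1-o(1))y^{-2}$. Conversely, $W\le y$ holds if the first $\lceil(2+\eta)L\rceil$ variables of that sequence exceed $(1+o(1))y^{-2}$ and the first $\lceil3\eta L\rceil$ variables of the second exceed $4y^{-2}$. Evaluating these probabilities proves both bounds. ∎

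### A.3 From Homogeneous Data to a General Density

#### A.3.1 Large Mass Ratios in the Early Phase

Let $Y_t$ be the supremum of the mass ratios in $(0,t]$. Put $\delta:=1/(10d)$ and $t_y:=y^{-\delta}$, and define
$$G_y:=\Big\{Y_{t_y}\le y,\ \max_ea_e(t_y)\le y^{2\delta}\Big\}.$$

**Proposition A.5 (Early tail).** *Under Assumption 3.1, the integral in (1) converges absolutely, and the following hold.*

1. *$\mathbb P(G_y^c)=O(y^{-2-\delta})$. For large $y$, on $G_y$, every jump with mass ratio above $y$ occurs after $t_y$ and has volume ratio above $y^{3/4}$.*
2. *$\mathbb P(Y_\tau>y)\le C(1+\log\tau)y^{-2}$ for all $\tau\ge1$ and $y>0$.*
3. *If $y,\tau\to\infty$ with $\tau\le y^K$ for a fixed $K$, then*
$$y^2\,\mathbb P(Y_\tau>y)=2d\log\tau+\Psi_f(x)-2\log f(x)+o(1).$$

*Proof.* We may assume that $y$ is large.

*Step 1: very early times.* If $Y_{t_y}>y$, then $F(Q_{t_y})<1/y$. By (A.1), we then have $\prod_j\min(w_j,r)<C/y$, and in particular some $w_j<r$. Markov's inequality with exponent $2-\delta$ and (A.2) bound the probability of this event by
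$$Cy^{-2+\delta}t_y^2=Cy^{-2-\delta}.$$
The arm condition in $G_y$ fails with probability at most $2de^{-y^\delta}$.

Call a jump *counted* if its mass ratio exceeds $y$ and all arms just before it are at most $y^{2\delta}$. Under this arm bound, (A.1) and boundedness of $f$ show that the mass ratio is at most $Cy^{2d\delta}=Cy^{1/5}$ times the volume ratio. Thus every counted jump has volume ratio above $y^{3/4}$. This proves (1).

*Step 2: the rate of counted jumps.* Fix a direction $e$ along coordinate $j$. A cut at distance $h<a_e$ replaces $a_e$ by $h$. By the Poisson compensation formula, counted jumps of this kind have mean rate
$$R_e(t,y)=\mathbb E\int_0^{a_e(t)}\mathbf 1\{\text{the cut at distance }h\text{ is counted}\}\,dh.$$
Write $a'$ for the opposite arm, and condition on the other $2d-1$ arms. Let $A$ be their maximum, and put $v:=\prod_{i\ne j}\min(w_i,r)$.

For a counted jump, $(a_e+a')/(h+a')>y^{3/4}$. Hence $a'<a_e$ and $a'+h<r$. The child cell therefore has mass at least $c(a'+h)v$, while the parent has mass at most $\min(1,Ca_e\prod_{i\ne j}w_i)$. It follows that
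$$y(a'+h)<\Gamma:=C\min\{v^{-1},(1+A)^d\}.$$
The same estimates give $\ell_e(t)\le\Gamma$. Substituting $(a',h)=(\xi,\zeta)/y$, we obtain
$$y^2R_e(t,y)=\mathbb E\iint_{\xi,\zeta>0,\ \xi+\zeta<\Gamma}te^{-t\xi/y}\,\mathbf 1\{\text{counted}\}\,d\xi\,d\zeta\le\frac t2\,\mathbb E\Gamma^2. \tag{A.6}$$

Let $y\to\infty$ with the other variables fixed. The parent mass tends to $F(H_e(t))$. By boundedness and the continuity condition in Assumption 3.1, $y$ times the child mass tends to $(\xi+\zeta)\int_{S_e(t)}f$. The indicator thus converges almost everywhere to $\mathbf 1\{\xi+\zeta<\ell_e(t)\}$. Dominated convergence yields
$$y^2R_e(t,y)\to\frac t2\,\mathbb E\ell_e(t)^2. \tag{A.7}$$

*Step 3: domination in time.* We have $\Gamma^2\le C(1+A)v^{-(2-1/d)}$. On any interval $0<t\le t_1$, (A.2) bounds $\mathbb Ev^{-q}$ uniformly for each $q<2$, and every fixed moment norm of $1+A$ is $O(1/t)$. Hölder's inequality shows that the right side of (A.6) is bounded on $(0,t_1]$.

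For large $t$, the event $A>t^{-1/2}$ contributes at most
$$Ct\,\mathbb E[(1+A)^{2d};A>t^{-1/2}]=O(t^{-3})$$
to (A.6). The same bound holds if counted jumps are replaced by jumps with volume ratio above $y/2$, since these satisfy $a'<a_e$ and $y(a'+h)<4A$.

When $A\le t^{-1/2}$, the parent of either kind of jump lies in $x+[-t^{-1/2},t^{-1/2}]^d$. Its mass and volume ratios then agree up to a factor $1+O(t^{-\alpha/2})$. Apply Lemma A.2(1) at the two levels $y(1\pm Ct^{-\alpha/2})$. For a sufficiently large constant $t_1$, uniformly in large $y$, this gives
$$\Big|y^2\sum_eR_e(t,y)-\frac{2d}t\Big|\le Ct^{-1-\alpha/2}\qquad(t\ge t_1). \tag{A.8}$$
By (A.7), both bounds pass to the limit, so (1) converges absolutely.

*Step 4: from rates to probabilities.* Let $X$ be the number of counted jumps in $(t_y,\tau]$. Step 3 gives $y^2\mathbb EX\le C(1+\log\tau)$. By (A.7) and dominated convergence,
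$$y^2\mathbb EX-2d\log\tau\to\Psi_f(x)-2\log f(x)\qquad(y,\tau\to\infty).$$
On $G_y$, the events $\{Y_\tau>y\}$ and $\{X\ge1\}$ coincide, which proves (2). If $\tau\le y^K$, Lemma A.3 gives $0\le\mathbb EX-\mathbb P(X\ge1)=O(y^{-5/2})$, which proves (3). ∎

Put $s_0:=\min(1,f(x)^{1/d})$. The last argument, applied with the exact rate in Lemma A.2, also gives
$$\mathbb P(V_s>y)=2d\log(T/s)\,y^{-2}+O(y^{-5/2}), \tag{A.9}$$
uniformly for $s\in[s_0,T]$ and $T\le y^K$. The first term on the right is an upper bound for every $y\ge1$.

#### A.3.2 Replacing the Observed Path

**Proposition A.6 (Path comparison).** *We have $\mathbb EM^2\le CL^6$. Moreover, $Z$ and $\mathcal P$ can be coupled, independently of the cuts, so that on an event $\Omega_m$ of probability at least $1-m^{-c}$,*
$$M=(1+O(L^{-4}))\max(Y_T,W),\qquad M_s^0=(1+O(L^{-4}))\max(V_s,W),$$
*uniformly for $s\in[s_0,T]$. Consequently,*
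$$\mathbb EM=\mathbb E\max(Y_T,W)+O(L^{-3}),\qquad \mathbb EM_s^0=\mathbb E\max(V_s,W)+O(L^{-3}).$$

*Proof.* Given the cuts, the cells are nested. Their sample counts are therefore distributed as the counts of $m$ uniform variables in the intervals $[0,F(Q_t)]$. Bernstein's inequality at the points $i/m$, together with monotonicity, shows that with probability at least $1-m^{-3}$,
$$\big||Z\cap Q_t|-mF(Q_t)\big|\le C\big(\sqrt{mF(Q_t)L}+L\big)\quad\text{for all }t. \tag{A.10}$$
The analogous bound holds for $\mathcal P$ on all cells with $\lambda\operatorname{vol}Q_t\le m^2$. These include all $Q_t$ with $t\ge s_0$, except with probability $C/m$.

Under (A.10), $N(t)$ and $1+mF(Q_t)$ agree within a factor $CL$. Also, $F(Q_{m^2})\le1/m$ except with probability $m^{-3}$. Thus $M\le CL^2Y_{m^2}$ except with probability $2m^{-3}$. Since $M\le m+1$, Proposition A.5(2) gives
$$\mathbb P(M>y)\le CL^5y^{-2},\qquad \mathbb EM^2\le CL^6.$$

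Now put $\theta:=\alpha/(8d)$ and $\tau_m:=m^{(1-\theta)/d}$. Let $U_m$ be the cube centered at $x$ with half-side $m^{(2\theta-1)/d}$. Poissonizing each observation and then changing the intensity bounds the total variation distance between $Z\cap U_m$ and $\mathcal P\cap U_m$ by
$$mF(U_m)^2+m\int_{U_m}|f-f(x)|\le Cm^{4\theta-1}+Cm^{2\theta-\alpha(1-2\theta)/d}\le m^{-c}.$$
Couple them accordingly. Let $\Omega_m$ be the event that they coincide, that both count bounds hold, and that
$$Q_{\tau_m}\subset U_m,\qquad \operatorname{vol}Q_{\tau_m}\ge m^{\theta/2-1},\qquad\max_ea_e(T)\le T^{-1/2}.$$
Exponential tails and (A.2) give $\mathbb P(\Omega_m^c)\le m^{-c}$. On $\Omega_m$ we have three comparisons.

- Up to time $\tau_m$, count ratios equal mass ratios within a factor $1+O(m^{-c})$. On $(s_0,\tau_m]$, homogeneous count ratios equal volume ratios to the same accuracy.
- After time $T$, mass and volume ratios agree within a factor $1+O(T^{-\alpha/2})=1+O(L^{-4})$.
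- After time $\tau_m$, the two count processes coincide.

These prove the pathwise statements. Each variable involved has tail at most $CL^5/y^2$, so (A.3) makes the contribution of $\Omega_m^c$ negligible. Finally, both maxima have mean $O(\sqrt L)$, by (A.5) and the tail bounds for $Y_T$ and $V_s$. ∎

#### A.3.3 Decoupling the Two Phases

Put $y_-:=\sqrt L/\log L$.

**Proposition A.7.** *For $Y=Y_T$, and uniformly for $Y=V_s$ with $s\in[s_0,T]$,*
$$\mathbb E\max(Y,W)=\mathbb EW+\int_{y_-}^{L^2}\mathbb P(Y>y)\,\mathbb P(W\le y)\,dy+o(L^{-1/2}).$$
*Furthermore,*
$$I_m:=\int_{y_-}^{L^2}y^{-2}\,\mathbb P(W\le y)\,dy=(1+o(1))\sqrt{\frac\pi{8L}}.$$

*Proof.* Start from
$$\mathbb E\max(Y,W)-\mathbb EW=\int_0^\infty\mathbb P(Y>y,\,W\le y)\,dy.$$
By Lemma A.4, the range $y<y_-$ contributes at most $y_-(e^{-\log^2L}+m^{-c})$. The range $y>L^2$ contributes $O(L^{-2}\log L)$. Both are negligible.

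For the remaining $y$, put $T':=TL^{10}$. Write $W=\max(W_1,W_2)$, where $W_1$ covers $(T,T']$ and $W_2$ covers $(T',\infty)$. Let $\widetilde W_2$ be $W_2$ computed after deleting all cuts up to time $T$. It is independent of $Y$, and $\mathbb P(\widetilde W_2\ne W_2)\le2dL^{-10}$ by Lemma A.1.

On $\Omega_m$, the event $W_1>y$ requires a jump in $(T,T']$ with volume ratio above $y/2$. Hence $\mathbb P(W_1>y)=O(y^{-2}\log L)$. On $\Omega_m\cap G_y$, the event $\{Y>y,W_1>y\}$ requires two jumps in $(t_y,T']$ with volume ratio above $y^{3/4}$. As $T'/t_y$ is at most a fixed power of $y$, Lemma A.3 and Proposition A.5(1) give
$$\mathbb P(Y>y,W_1>y)=O(y^{-2-\delta}).$$
Combining these estimates with $\mathbb P(Y>y)=O(y^{-2}\log L)$, we obtain
$$\begin{aligned}\mathbb P(Y>y,W\le y)&=\mathbb P(Y>y)\,\mathbb P(\widetilde W_2\le y)+O(y^{-2-\delta})\\&=\mathbb P(Y>y)\,\mathbb P(W\le y)+O(y^{-2-\delta}).\end{aligned}$$
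The error integrates to $O(y_-^{-1-\delta})=o(L^{-1/2})$, which proves the first claim.

For the second, insert Lemma A.4 and use $\int_0^\infty y^{-2}e^{-a/y^2}dy=\frac12\sqrt{\pi/a}$. The omitted ranges again contribute $o(L^{-1/2})$. Then let $\eta\downarrow0$. ∎

### A.4 Proofs of the Main Results

#### A.4.1 The Limiting Score

*Proof of Theorem 3.1.* Take $s:=f(x)^{1/d}$, so that $\mathbb EM_s^0=b(m)+1$ by (A.4). Proposition A.5(3) and (A.9) give, uniformly on $[y_-,L^2]$,
$$\mathbb P(Y_T>y)-\mathbb P(V_s>y)=\big(\Psi_f(x)+o(1)\big)y^{-2}.$$
Propositions A.6 and A.7 now yield
$$D_m(x)-b(m)=\big(\Psi_f(x)+o(1)\big)I_m+o(L^{-1/2}),$$
which is the claimed expansion.

By Lemma A.4, $W/\sqrt{2L}$ converges to the law with distribution function $e^{-1/y^2}$, whose mean is $\sqrt\pi$. The means converge as well, by (A.5). Since $Y_T$ and $V_s$ have mean $O(\sqrt{\log L})$, Proposition A.6 gives both the limit law of $M$ and $b(m)\sim\sqrt{2\pi L}$. ∎

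We record two consequences for later use. First, take $f(x)=1$ and compare $V_s$ with $V_1$ in the same way. Uniformly for $m/L\le k\le m$, this gives
$$b(k)-b(m)=-(2+o(1))\sqrt{\frac\pi{8L}}\,\log\frac mk+o(L^{-1/2}). \tag{A.11}$$
Second, suppose that $y=L^{1/2+o(1)}$ and $2L/(y^2\log L)\to\kappa<\infty$. Lemma A.4 gives $\mathbb P(W\le(1+o(1))y)=L^{-\kappa+o(1)}$, while $\mathbb P(Y_T>y/2)\le L^{-1+o(1)}$. By Proposition A.6,
$$\mathbb P(M\le y)\le L^{-\kappa+o(1)},\quad\text{with equality if }\kappa<1. \tag{A.12}$$

*Proof of Corollary 3.2.* Given the $n$ observations, the trees are independent, and their conditional mean score is a U-statistic of order $m$. Its variance is at most $m/n$ times the variance of its kernel [16]. Hence
$$\operatorname{Var}\widehat D(x)\le(m/n+1/B)\,\mathbb EM^2=o(1/L).$$
Since $\mathbb E\widehat D(x)=D_m(x)$, Theorem 3.1 completes the proof. ∎

#### A.4.2 The Masking Threshold

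Let $\mathcal K$ be the bounding box of the support of the group. For small $\varepsilon$, a fixed interval of positive length in one coordinate separates $\mathcal K$ from $\operatorname{supp}f$. Let $\sigma$ be the arrival time of the first cut in this interval. It is exponential with a fixed rate. With probability at least some constant $p>0$, this cut is the first to hit the bounding box of the whole support. Let $k\sim\operatorname{Bin}(m,\rho)$ be the number of sampled group members.

*Proof of Theorem 3.3.*

*Step 1: the inlier.* Condition on $k\le m/2$, whose complement has exponentially small probability. Let $M_f$ be the largest count ratio for $x$ after deleting the group.

Since $z_j\neq x_j$ for all $j$, every cell of $x$ that meets $\mathcal K$ contains a fixed box of positive $f$-mass with a corner at $x$. Except with exponentially small probability, that box holds at least $cm$ inliers. Adding the group then changes all counts by a factor $1+O(k/m)$, and changes none from time $\sigma$ onward. So $|M-M_f|$ is at most $Ck/m$ times the largest inlier count ratio up to time $\sigma$.

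Put $s:=\log^2L$. By the first comparison in the proof of Proposition A.6, that ratio is at most $2Y_s$, except on an event of probability $e^{-cs}+m^{-c}$. Proposition A.5(2) and $\mathbb EM_f^2\le CL^6$ bound its mean by $O(\sqrt{\log\log L})$. Applying Theorem 3.1 to $M_f$ and using (A.11), we obtain
$$D_m(x)=b(m)+O\big(L^{-1/2}+\rho\sqrt{\log\log L}\big)=b(m)+o(L^{-1/2}\log L). \tag{A.13}$$

*Step 2: very small groups.* From now on the query is $x'$. With probability at least $p$, the first cut has ratio $y_*:=(m+1)/(k+1)$. By Jensen's inequality,
$$\mathbb EM\ge p\,\frac{m+1}{\rho m+1}. \tag{A.14}$$
If $\rho\le c_1L^{-1/2}$ for a sufficiently small constant $c_1$, this exceeds $2\sqrt{2\pi L}$, and the first claim follows from (A.13).

Passing to subsequences, we may therefore assume that $\rho>c_1L^{-1/2}$. Then $\rho=L^{-1/2+o(1)}$. Condition on any $k$ with $|k/(\rho m)-1|\le m^{-1/4}$. The other values have total probability $O(m^{-3})$ and are negligible, because $M\le m+1$.

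*Step 3: separating the group from its interior.* Let $M_g$ be the largest count ratio after deleting the inliers. Let $Y'$ be the largest count ratio after deleting instead all cuts that hit $\mathcal K$. Given $k$, these two variables are independent. Moreover, $Y'\le y_*$, with equality with probability at least $p$. By translation and scale invariance, $M_g$ has the law of $M$ for density $g$, query $u$ and sample size $k$.

Let $\mathcal B$ be the event that a cut hits $\mathcal K$ before time $\sigma$. Then $\mathbb P(\mathcal B)\le C\varepsilon$, and $M=\max(Y',M_g)$ outside $\mathcal B$. Let $q$ be the probability of $Q_\sigma$ under the law of a group member. In all cases,
$$M\le M_g+\frac{m+1}{N(\sigma)},\qquad \mathbb E\Big[\frac{m+1}{N(\sigma)}\,\Big|\,\text{cuts}\Big]\le\frac{y_*}{q},$$
because $\mathbb E(1+\operatorname{Bin}(k,q))^{-1}\le((k+1)q)^{-1}$.

The cuts hitting $\mathcal K$ are independent of $\sigma$. After rescaling by $\varepsilon$, (A.1) and (A.2) therefore give
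$$\mathbb Eq^{-3/2}\le C\,\mathbb E(1+\varepsilon^2\sigma^2)^d\le C.$$
Hölder's inequality and $\mathbb EM_g^2\le CL^6$ imply
$$|\mathbb EM-\mathbb E\max(Y',M_g)|\le Cy_*\varepsilon^{1/3}+CL^3\varepsilon^{1/2}=O(L^{-1}).$$

*Step 4: comparing the gain with the loss.* By independence, $\mathbb E\max(Y',M_g)=\mathbb EM_g+\Delta$, where
$$p\int_0^{y_*}\mathbb P(M_g\le y)\,dy\le\Delta\le\int_0^{y_*}\mathbb P(M_g\le y)\,dy.$$
Since $2\log(m/k)\sim\log L$, Theorem 3.1 and (A.11) give
$$\mathbb EM_g-1=b(m)-(1+o(1))\sqrt{\frac\pi{8L}}\,\log L. \tag{A.15}$$
We have $\log k\sim L$ and $2L/(y_*^2\log L)\to\kappa$, so (A.12) applies to $M_g$.

If $\kappa>1$, it gives $\Delta\le y_*\mathbb P(M_g\le y_*)\le L^{1/2-\kappa+o(1)}=o(L^{-1/2})$. Together with (A.13) and (A.15), this proves the second claim.

If $\kappa<1$, then for every sufficiently small fixed $\eta>0$,
$$\Delta\ge p\eta y_*\,\mathbb P\big(M_g\le(1-\eta)y_*\big)=L^{1/2-\kappa/(1-\eta)^2+o(1)}.$$
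Thus $\Delta\ge L^{1/2-\kappa-o(1)}$, which dominates $L^{-1/2}\log L$. This proves the first claim. ∎

#### A.4.3 The Examples and the Early Score

*Proof of Proposition 4.1.* For a product density, all factors other than the one along $e$ cancel in $\ell_e$. Hence $\ell_e(t)=\ell(a_e(t))$, where $\ell(v)=|\int_{x_j}^{x_j\pm v}f_j|/f_j(x_j)$. By Tonelli's theorem,
$$\int_0^\tau\frac t2\,\mathbb E\ell(a_e(t))^2\,dt=\int_0^\infty\ell(v)^2\Big(\int_0^\tau\frac{t^2}2e^{-tv}\,dt\Big)dv,$$
and the inner integral increases to $v^{-3}$ as $\tau\to\infty$. For $\ell(v)=\min(v,1)$, the left side equals
$$\int_0^\tau\frac{1-(1+t)e^{-t}}t\,dt=\log\tau+\gamma-1+o(1).$$
Subtracting this case and applying dominated convergence proves (2).

For the uniform density, a face at distance $a$ contributes
$$\int_0^\infty\big(\min(v,a)^2-\min(v,1)^2\big)v^{-3}\,dv=\log a,$$
which proves item 1.

For item 2, put $a:=1\mp s$ and $\varphi(v):=\int_0^1e^{\mp\nu svh-\nu v^2h^2/2}\,dh$. The corresponding direction contributes
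$$\log a+\int_0^a\frac{\varphi(v)^2-1}{v}\,dv+\frac{\varphi(a)^2-1}2.$$
The last two terms are entire functions of $(\nu,s)$ that vanish at $\nu=0$. Uniformly on $(-1,1)$, it follows that
$$\psi''(s)=\big(\log(1-s^2)\big)''+O(\nu)\le-2+O(\nu).$$
For small $\nu$, the even function $\psi$ is therefore strictly concave.

For the Gaussian, expand the square in (2) as a double integral, add the two directions and integrate over $v$. This gives
$$\psi(s)-\psi(0)=-s^2+\iint_{(0,\infty)^2}\frac{\cosh(s(\xi+\zeta))-1}{\max(\xi,\zeta)^2}\,e^{-(\xi^2+\zeta^2)/2}\,d\xi\,d\zeta.$$
The integral is a power series in $s^2$ with positive coefficients. In polar coordinates, its coefficient of $s^2$ is $\int_0^{\pi/4}(1+\tan\phi)^2d\phi=1+\log2$. This proves item 3. ∎

*Proof of Proposition 4.2.* The bound (A.14) uses only the cut at the root, so it holds for $M^{\rm early}(x')$.

For the inlier, choose a cube $U'\subset U$ centered at $x$ with $\int_{U'}f\le1/4$. Let $\sigma'$ be the first time at which $Q_t\subset U'$, so that $\mathbb P(\sigma'>t)\le Ce^{-ct}$. Except with probability $Ce^{-cm}$, the cube holds fewer than $(m+1)/2$ points, including $x$. This exceptional event contributes at most $C(m+1)e^{-cm}\le C$ to the mean.

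Outside it, every cut used by the early score occurs by time $\sigma'$, so $M^{\rm early}(x)\le(m+1)/N(\sigma')$. Given the cuts, the latter has mean at most $C/\operatorname{vol}Q_{\sigma'}$. Splitting according to $\lceil\sigma'\rceil$ and applying Hölder's inequality gives
$$\mathbb E\frac1{\operatorname{vol}Q_{\sigma'}}\le\sum_{i\ge1}\mathbb P(\sigma'>i-1)^{1/3}\big(\mathbb E(\operatorname{vol}Q_i)^{-3/2}\big)^{2/3}\le C\sum_{i\ge1}e^{-ci}\,i^d<\infty.\qquad∎$$
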